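# A Short Proof of the Divergence and Median Theorem on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum, Lim and Yun proved that the sandwiched quasi-relative entropy of order $0<t<1$ defines a divergence on every symmetric cone, and that finitely many points of the cone have a unique weighted median for these divergences, even when the order varies from point to point. We derive both assertions from one inequality, obtained by summing Taylor's formula for $s\mapsto s^t$ over two Jordan frames. The proof needs no fixed point theorem, Peirce decomposition, geometric mean, or formula for the derivative of a Löwner operator.

## 1. Introduction

A divergence compares two points of a manifold much as a squared distance does, although it need not be symmetric. Minimizing a weighted sum of divergences from given points produces an average of those points, called their median. Kum, Lim and Yun [9] constructed a family $\Phi_t$, $0<t<1$, of divergences on an arbitrary symmetric cone and showed that the corresponding medians exist and are unique. Our purpose is to give a short and elementary proof of their theorem.

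The proof in [9] has three parts. Strict convexity and the gradient of the objective function are obtained from results of Chang and Chen [6]. The critical point equation is then rewritten by means of the symmetry of the weighted geometric mean, and solved by Brouwer's fixed point theorem. Finally, the Hessian is estimated through the Peirce decomposition and Korányi's derivative formula.

For positive definite matrices, Brouwer's theorem had been used in the same way by Agueh and Carlier [1] for $t=1/2$, and by Bhatia, Jain and Lim [4] for a common order $t$. Other routes are known for matrices when $t=1/2$. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [2] use an iteration coming from optimal transport. Vuong, Shudo and Osaka [13] study a different family of matrix divergences that contains $\Phi_{1/2}$. They deduce positivity from a global lower bound, minimize over the closed cone, and give matrix concavity conditions under which the minimizer is unique and positive definite.

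We replace all three parts of the proof in [9] by a single inequality, (4.2), which bounds $\Phi_t(a,\cdot)$ from below in terms of an arbitrary base point $z$. The theorem follows from three choices of $z$. A midpoint gives uniqueness. A small translate of the limit of a minimizing sequence gives existence. The point $a$ itself gives the divergence axioms.

The devices involved are classical. Lemma 4.1 is Klein's inequality with a quadratic remainder, and its proof is the usual eigenprojection argument for matrices [5, 11], written with Jordan frames. Without the remainder, it is the trace Young inequality underlying the variational formulas for sandwiched entropies [4, 8]. The boundary of the cone is excluded because the slope becomes infinite there, as for convex functions of Legendre type [12, Section 26]. Bhatia, Gaubert and Jain [3] use that property for Bregman barycenters. Passing to the limit at a fixed test point is an idea of Minty [10]. Our contribution is to combine these devices into a direct proof on all symmetric cones. No result of the works just mentioned is assumed.

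Section 2 states the theorem, and Section 3 collects the textbook facts that we need. The inequality is proved in Section 4 and applied to medians in Section 5 and to the divergence axioms in Section 6. Section 7 contains closing comments.

## 2. Problem setting

Let $V$ be a Euclidean Jordan algebra, not necessarily simple, with symmetric cone $\Omega$, trace $\operatorname{tr}$ and quadratic representation $P$. We call a smooth function $\Phi\colon\Omega\times\Omega\to\mathbb R$ a *divergence* if, for every $a\in\Omega$,

(D1) $\Phi(a,a)=0$, and $\Phi(a,x)>0$ for $x\ne a$;

(D2) $D\Phi(a,x)\big|_{x=a}=0$;

(D3) $D^2\Phi(a,x)\big|_{x=a}(v,v)>0$ for all nonzero $v\in V$.

The derivatives are taken in $x$, and (D3) is required in its strict form. For $0<t<1$, put

$$
\Phi_t(a,x)=\operatorname{tr}\big((1-t)a+tx\big)-\operatorname{tr}\Big(P\big(a^{\frac{1-t}{2t}}\big)x\Big)^t,
$$

where $\operatorname{tr}y^t$ always means $\operatorname{tr}(y^t)$. The subtracted term is the sandwiched quasi-relative entropy.

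**Theorem 2.1** (Kum, Lim and Yun [9, Theorem 2.1]).

(i) *If $0<t<1$, then $\Phi_t$ is a divergence on $\Omega$.*

(ii) *Let $a_1,\dots,a_m\in\Omega$, let $t_1,\dots,t_m\in(0,1)$, and let $(w_1,\dots,w_m)$ be a positive probability vector. Then*

$$
\varphi(x)=\sum_{j=1}^m w_j\Phi_{t_j}(a_j,x)
$$

*attains its infimum over $\Omega$ at exactly one point.*

## 3. Euclidean Jordan algebras and symmetric cones

Let $e$ be the identity of $V$ and $r$ its rank. Write $L(x)y=xy$, so that $P(x)=2L(x)^2-L(x^2)$. We use the following facts from [7, Chapters II and III].

(J1) Each $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$. Here the eigenvalues $\lambda_i$ are real and $c_1,\dots,c_r$ is a Jordan frame. In particular, $c_i^2=c_i$, $c_ic_k=0$ for $i\neq k$, and $\sum_ic_i=e$.

(J2) The trace $\operatorname{tr}x=\sum_i\lambda_i$ is linear, and $\langle x,y\rangle=\operatorname{tr}(xy)$ is an inner product for which all $L(x)$ and $P(x)$ are self-adjoint. Thus $\operatorname{tr}x=\langle x,e\rangle$ and $\|x\|^2=\sum_i\lambda_i^2$.

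(J3) The open convex cone $\Omega$ consists of the elements with positive eigenvalues. Its closure $\overline\Omega$ consists of those with nonnegative eigenvalues, that is, of the squares. If $x,y\in\overline\Omega$, then $\langle x,y\rangle\ge0$.

(J4) If $a\in\Omega$, then $P(a)$ is invertible and $P(a)\Omega=\Omega$.

For $x\in\Omega$ and $p\in\mathbb R$, set $x^p=\sum_i\lambda_i^pc_i$. The definition of $P$ gives $P(x^p)x^q=x^{2p+q}$. Since $x-\lambda_{\min}(x)e\in\overline\Omega$, (J3) gives

$$
\langle x,y\rangle\ge\lambda_{\min}(x)\operatorname{tr}y,\qquad y\in\overline\Omega. \tag{3.1}
$$

We also note that powers are smooth on $\Omega$. For $x\in\Omega$, the operator $L(x)$ is positive definite, because $\langle L(x)v,v\rangle=\langle x,v^2\rangle\ge\lambda_{\min}(x)\|v\|^2$. From $L(x)c_i=\lambda_ic_i$ we get

$$
x^p=L(x)^pe.
$$

The map $A\mapsto A^p$ is smooth on positive definite operators, since for $0<A<2RI$ it is given by the binomial series $R^p\sum_{k\ge0}\binom pk(A/R-I)^k$. Hence $x\mapsto x^p$ is smooth on $\Omega$, and $\Phi_t$ is smooth on $\Omega\times\Omega$.

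## 4. A trace inequality

**Lemma 4.1.** *Let $0<t<1$ and $x,z\in\Omega$, and put $\kappa(x,z)=\frac12t(1-t)\max\{\|x\|,\|z\|\}^{t-2}>0$. Then*

$$
\operatorname{tr}x^t\le\operatorname{tr}z^t+t\langle z^{t-1},x-z\rangle-\kappa(x,z)\|x-z\|^2. \tag{4.1}
$$

*Proof.* Take spectral decompositions $x=\sum_i\lambda_ic_i$ and $z=\sum_k\mu_kd_k$. All the eigenvalues lie in $(0,\max\{\|x\|,\|z\|\}]$. On this interval the second derivative of $s^t$ is at most $-2\kappa(x,z)$, so Taylor's formula gives

$$
\lambda_i^t\le\mu_k^t+t\mu_k^{t-1}(\lambda_i-\mu_k)-\kappa(x,z)(\lambda_i-\mu_k)^2.
$$

Multiply by $\langle c_i,d_k\rangle$, which is nonnegative by (J3), and sum over $i$ and $k$. Since

$$
\sum_{i,k}\lambda_i^p\mu_k^q\langle c_i,d_k\rangle=\langle x^p,z^q\rangle\qquad\text{for all }p,q\in\mathbb R,
$$

and $x^0=z^0=e$, the result is (4.1). $\square$

Given $a\in\Omega$ and $0<t<1$, define

$$
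g=P\big(a^{\frac{1-t}{2t}}\big),\qquad G_{a,t}(z)=t\Big(e-g\big[(gz)^{t-1}\big]\Big),\quad z\in\Omega.
$$

For $x,z\in\Omega$ we have

$$
\Phi_t(a,x)-\Phi_t(a,z)=t\langle e,x-z\rangle+\operatorname{tr}(gz)^t-\operatorname{tr}(gx)^t.
$$

Apply Lemma 4.1 to $gx,gz\in\Omega$. As $g$ is self-adjoint, we obtain

$$
\Phi_t(a,x)\ge\Phi_t(a,z)+\langle G_{a,t}(z),x-z\rangle+\kappa(gx,gz)\|g(x-z)\|^2. \tag{4.2}
$$

The last term is positive for $x\ne z$, because $g$ is invertible.

## 5. Medians

*Proof of Theorem 2.1(ii).* Let $g_j$ be the operator $g$ belonging to $(a_j,t_j)$, and put $G=\sum_jw_jG_{a_j,t_j}$ and $u=\sum_jw_jt_j>0$. Summing (4.2) with the weights $w_j$ gives

$$
\varphi(x)\ge\varphi(z)+\langle G(z),x-z\rangle,\qquad x,z\in\Omega, \tag{5.1}
$$

with strict inequality if $x\ne z$.

*Uniqueness.* Let $x\ne x'$ be points of $\Omega$ and take $z=(x+x')/2$. Adding (5.1) for $x$ and for $x'$ yields $\varphi(x)+\varphi(x')>2\varphi(z)$. So $x$ and $x'$ cannot both be minimizers.

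*Existence.* For $x\in\Omega$ and $0<t<1$, we have $\operatorname{tr}x\ge\|x\|$ and $\operatorname{tr}x^t\le r\|x\|^t$. Therefore

$$
\varphi(x)\ge u\|x\|-r\sum_{j=1}^mw_j\|g_j\|^{t_j}\|x\|^{t_j}.
$$

Since every $t_j<1$, the function $\varphi$ is bounded below and tends to infinity with $\|x\|$. Hence some minimizing sequence $x_n\in\Omega$ converges to a point $x_*\in\overline\Omega$. As $\varphi$ is continuous on $\Omega$, it remains to show that $x_*\in\Omega$.

Fix $\varepsilon>0$ and take $z=z_\varepsilon:=x_*+\varepsilon e\in\Omega$ in (5.1). Then

$$
\langle G(z_\varepsilon),x_n-z_\varepsilon\rangle\le\varphi(x_n)-\varphi(z_\varepsilon)\le\varphi(x_n)-\inf_\Omega\varphi.
$$

Letting $n\to\infty$ gives $\langle G(z_\varepsilon),e\rangle\ge0$, that is,

$$
\sum_{j=1}^mw_jt_j\big\langle g_je,(g_jz_\varepsilon)^{t_j-1}\big\rangle\le ur.
$$

All the summands are nonnegative. Keeping the first and using (3.1) with $g_1e\in\Omega$, we find

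$$
\operatorname{tr}(g_1z_\varepsilon)^{t_1-1}\le C:=\frac{ur}{w_1t_1\lambda_{\min}(g_1e)}.
$$

The exponent $t_1-1$ is negative, so every eigenvalue of $g_1z_\varepsilon$ is at least $\delta:=C^{-1/(1-t_1)}>0$. Thus $g_1z_\varepsilon-\delta e\in\overline\Omega$, with $\delta$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives $g_1x_*-\delta e\in\overline\Omega$. Hence $g_1x_*\in\Omega$, and $x_*\in\Omega$ by (J4). $\square$

*Remark 5.1.* Since $\varphi$ is smooth, (5.1) forces $G=\nabla\varphi$. It also shows that every zero of $G$ is a minimizer. The median is therefore the only solution in $\Omega$ of

$$
ue=\sum_{j=1}^mw_jt_j\,g_j\big[(g_jx)^{t_j-1}\big].
$$

This is the critical point equation (5.2) of [9], which here is a consequence of the existence proof.

## 6. Divergences

*Proof of Theorem 2.1(i).* Smoothness was shown in Section 3. We have

$$
ga=a^{1/t},\qquad g\big[(ga)^{t-1}\big]=g\big[a^{\frac{t-1}{t}}\big]=e.
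$$

The first identity gives $\Phi_t(a,a)=0$, and the second gives $G_{a,t}(a)=0$. So (4.2) with $z=a$ reads

$$
\Phi_t(a,x)\ge\kappa(gx,ga)\|g(x-a)\|^2,\qquad x\in\Omega. \tag{6.1}
$$

This proves (D1). In particular, the smooth function $\Phi_t(a,\cdot)$ has a minimum at the interior point $a$, which proves (D2). Finally, for $v\ne0$, Taylor's formula and (6.1) give

$$
D^2\Phi_t(a,x)\big|_{x=a}(v,v)=\lim_{s\to0}\frac{2\Phi_t(a,a+sv)}{s^2}\ge t(1-t)\|ga\|^{t-2}\|gv\|^2>0,
$$

which is (D3). $\square$

## 7. Conclusion

Both parts of Theorem 2.1 follow from (4.2). That inequality comes from the scalar Taylor formula and the nonnegativity of inner products of idempotents. The argument uses only (J1)–(J4) and elementary analysis, so it treats reducible cones and the exceptional cone in the same way as cones of matrices.

The longer analysis in [9] has further uses. It locates the median in an order interval determined by the data, and it bounds the condition number of the Hessian for the study of a gradient projection method. Those results are not part of Theorem 2.1 and are not reproved here.
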